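# On Label Mixing in Weight-Space Langevin Dynamics: Four Neurons and the Parities Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Bayesian neural network contains one copy of each mode for every relabelling of the hidden neurons. Langevin dynamics must spread over all these copies to converge in weight space, but not to converge in function space. We ask how much of the labelling has to be watched in order to see the difference. For any permutation-invariant posterior and layers of width at least 25, we show that it is enough to tag four neurons and record one parity bit per layer: this determines the weight-space relaxation time up to a factor polynomial in the number of neurons. If each neuron has a single weight, one tag determines it exactly. With two weights per neuron, already for a sine network with Gaussian likelihood, the dynamics can be confined to any prescribed group of relabellings. As a result, neither the fourth tag nor the parity can be dropped in general.

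## 1 Introduction

Consider a Bayesian neural network (BNN) $f(\cdot\,;\theta)$ with hidden layers of widths $m_1,\dots,m_L$, and a prior that treats the neurons of each layer exchangeably. The posterior $\pi$ is then invariant under the relabelling group $G=S_{m_1}\times\dots\times S_{m_L}$. A standard way to sample from it is the weight-space Langevin dynamics

$$\mathrm d\theta_t=\nabla\log\pi(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{WLD}$$

The paper *On Equivalences between Weight and Function-Space Langevin Dynamics* (henceforth EWF) studies what remains of (WLD) once the labels are forgotten. For the model $f(x;\theta)=\sum_i\sin(\theta_ix)$, its Example 2.3 identifies the function-space evolution as a Fokker–Planck equation on a cone with Neumann boundary conditions. It then suggests that weight-space convergence may be far slower, because there are exponentially many symmetric copies to visit.

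Between the two spaces lies a hierarchy of others, obtained by forgetting only part of the labelling. For instance, we may *tag* a few neurons and leave the rest unlabelled. This suggests a question: *how far up the hierarchy must we go before the slowness of weight space becomes visible?* If the number of copies were the cause, we would expect to need most of the labels. We show the following.

- For scalar neurons, as in the example of EWF, one tagged neuron gives the weight-space relaxation time exactly (Sec. 2.1).
- For any finite symmetry group, spectral gap comparisons that hold for all random walks on the group transfer to all invariant Langevin dynamics. The error is controlled by the function-space relaxation time (Sec. 2.2).
- For feed-forward networks of any depth, with widths at least 25, four tags and the parities give the weight-space relaxation time up to a polynomial factor (Sec. 2.3). The factor does not depend on the data, prior, likelihood or activation. This is our main result.
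- Three tags and the parity do not suffice in general, nor do $m-2$ tags without the parity in a layer of width $m$. Both failures occur in the model of EWF with two-dimensional inputs (Sec. 3).

Thus weight space can be much slower than function space, but the number of copies accounts for at most a polynomial factor. Any larger slowdown is already visible when only $(\sum_l m_l)^4$ or $2^L$ copies are distinguished.

Label switching has long been studied for mixture models (Celeux et al., 2000), and Bandeira et al. (2026) give general tools for bounding spectral gaps modulo a symmetry. The results we know of that locate the slowest mode of a *labelled* system need additional structure. Barthe & Cordero-Erausquin (2013) and Barthe & Klartag (2019) treat log-concave measures. Aldous' spectral gap conjecture, proved by Caputo et al. (2010), and its relatives (Kim & Sau, 2024; Caputo et al., 2026) reduce particular particle systems to one or two particles.

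The closest work is Parzanchevski & Puder (2018), from which we take the number four. They observe that, by the classification of finite simple groups, the action on 4-tuples detects whether a set of permutations generates at least $A_m$. They also state a conjecture of Kozma and Puder that finitely many families of representations control the gap of every Cayley graph of $S_m$. A Cayley graph corresponds to a function space consisting of one point. Our contribution is a quantitative comparison over an arbitrary function space, on which the labels by themselves do not form a Markov chain.

## 2 Comparison between Weight and Function-Space Relaxation

Let $\pi$ have a positive continuous density on an open set $\Omega\subset\mathbb R^d$. Let $G\ne\{e\}$ be a finite group of orthogonal maps preserving $\Omega$ and $\pi$. An *observable* is a bounded Lipschitz function $\varphi$ on $\mathbb R^d$, and its energy is $\mathcal E(\varphi):=\int|\nabla\varphi|^2\mathrm d\pi$. For a subgroup $K\le G$, let $T(K)\in[0,\infty]$ be the least constant such that

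$$\operatorname{Var}_\pi\varphi\le T(K)\,\mathcal E(\varphi)\qquad\text{for all $K$-invariant observables }\varphi .$$

This is the relaxation time (inverse spectral gap) of the pushforward of (WLD) to $\Omega/K$, with reflection at $\partial\Omega$. It is unchanged by conjugating $K$, and does not increase when $K$ is enlarged. The extremes are

$$T_W:=T(\{e\}),\qquad T_F:=T(G).$$

When the prediction function determines the weights up to $G$, $T_F$ is the function-space relaxation time. In general it is that of the unlabelled network; none of our results needs identifiability.

For $G=\prod_lS_{m_l}$ we use two intermediate quantities.

- $T_r$ is the maximum of $T(K)$ over the pointwise stabilizers $K$ of at most $r$ hidden neurons, taken from any layers. Its observables see the whole unlabelled network and where the tagged neurons sit in it.
- $T_{\rm par}:=T(A)$, where $A:=\prod_lA_{m_l}$. Its observables see the unlabelled network and, for each layer, the sign of the permutation that sorts the neurons (by bias, say).

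Both lie between $T_F$ and $T_W$.

### 2.1 Scalar Neurons

We begin with the case where the answer is exact.

**Proposition 2.1** (proof in Appendix B.1)**.** *If $G=S_m$ acts on $\mathbb R^m$ by permuting coordinates, then $T_W=T_1$.*

In Example 2.3 of EWF, therefore, the process that distinguishes $m!$ copies relaxes exactly as fast as one that distinguishes $m$. The proof uses the fact that transpositions are reflections, which fails once a neuron has two weights.

### 2.2 General Finite Symmetry Groups

Let $V$ be the space of functions $v:G\to\mathbb R$ with zero sum, with the Euclidean norm and the action $(gv)(x)=v(g^{-1}x)$. Let $V_K\subset V$ consist of the functions that are constant on each coset $xK$. For rates $c:G\to[0,\infty)$, define

$$Q_c(v):=\tfrac12\sum_{g\in G}c(g)|gv-v|^2,\qquad \gamma_c(K):=\min\{Q_c(v):v\in V_K,\ |v|=1\}.$$

Then $\gamma_c(K)$ is the spectral gap of the random walk on $G/K$ with the symmetrized rates $c$. For a nonempty family $\mathcal K$ of proper subgroups, let $\kappa(\mathcal K)\in[1,\infty]$ be the least constant such that

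$$\min_{K\in\mathcal K}\gamma_c(K)\le\kappa(\mathcal K)\,\gamma_c(\{e\})\qquad\text{for all }c .$$

This constant depends only on $G$ and $\mathcal K$. Write $T_{\mathcal K}:=\max_{K\in\mathcal K}T(K)$.

**Theorem 2.2** (transfer from random walks; proof in Appendix B.2)**.** *If $\kappa(\mathcal K)<\infty$, then for every invariant $\pi$,*

$$\sqrt{T_W}\le\sqrt{\kappa(\mathcal K)}\left(\sqrt{T_{\mathcal K}}+5\sqrt{T_F\log(2|G|)}\right).$$

The idea is to view a slow observable, together with all its relabellings, as an equivariant map into $V$. If function space mixes quickly, this map stays near a single orbit. The random-walk inequality provides a Lipschitz map from that orbit into a sum of the spaces $V_K$. Extending this map and composing produces slow observables that are invariant under conjugates of members of $\mathcal K$.

Call $\mathcal K$ *detecting* if no proper subgroup $H<G$ satisfies $HK=G$ for all $K\in\mathcal K$. Let $D:=\operatorname{diam}G$ be the largest diameter of a connected undirected Cayley graph of $G$.

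**Corollary 2.3** (proof in Appendix B.3)**.** *If $\mathcal K$ is detecting, then $\kappa(\mathcal K)\le2D^2$, and*

$$T_W\le72\,D^2\log(2|G|)\,T_{\mathcal K}.$$

### 2.3 Feed-Forward Networks

**Theorem 2.4** (proof in Appendix B.3)**.** *Let $G=\prod_{l=1}^LS_{m_l}$ with every $m_l\ge25$, and let $M:=\sum_lm_l$. For every invariant $\pi$,*

$$\max\{T_4,T_{\rm par}\}\ \le\ T_W\ \le\ 72\,D^2\log(2|G|)\,\max\{T_4,T_{\rm par}\},$$

*where $D=O(L^4M\max_l\operatorname{diam}A_{m_l})$. In particular, for an absolute constant $C$,*

$$T_W\le M^{C}\max\{T_4,T_{\rm par}\}.$$

The last inequality uses the recent polynomial diameter bound of Bucić, He and Kučerák, which we take as stated in Xu & Regan (2026, Theorem A.17). With the earlier bound of Helfgott & Seress (2014), the factor $M^C$ becomes $\exp(O(\log^4M\log\log M))$.

*Remark* 2.1. The proofs of Theorem 2.2, Corollary 2.3 and Theorem 2.4 use only that $\mathcal E$ is a $G$-invariant quadratic form with the contraction property (1) below. They therefore apply to any $\pi$-reversible kernel that commutes with $G$, with $\mathcal E(\varphi)$ equal to half the mean squared increment of $\varphi$ in one stationary step. This includes the Metropolis-adjusted Langevin algorithm used in the experiments of EWF.

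## 3 Sharpness in a Simplified BNN Model

One might expect multiply transitive groups to be irrelevant to actual posteriors. They do occur, in the model

$$f(x;\theta)=\sum_{i=1}^m\sin\langle\theta_i,x\rangle,\qquad x\in\mathbb R^2,\quad\theta_i\in(0,\infty)^2 .$$

This is Example 2.3 of EWF with one more input dimension. As there, the function determines the weights up to $S_m$.

**Theorem 3.1** (proof in Appendix B.4)**.** *Let $m\ge2$ and let $H$ be any subgroup of $S_m$. There are a rectangle $\Theta\subset(0,\infty)^2$ and, for each $\beta\ge1$, a finite dataset and a noise variance with the following property. Under the uniform prior on $\Theta^m$ and the Gaussian likelihood, for every $K\le S_m$, as $\beta\to\infty$,*

$$T(K)\le e^{\beta+o(\beta)}\ \text{ if }HK=S_m,\qquad T(K)\ge e^{2\beta-o(\beta)}\ \text{ otherwise.}$$

Together with Corollary 2.3, this decides which families control weight space in this model. If $\mathcal K$ is detecting, then $T_W/T_{\mathcal K}$ is at most polynomial in $m$ for all data. If it is not, the ratio is unbounded at fixed $m$.

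**Example 3.1** (the parity is needed)**.** *Take $H=A_m$. The stabilizer of $m-2$ neurons contains a transposition, so $T_W/T_{m-2}\to\infty$.*

**Example 3.2** (the fourth tag is needed)**.** *Let $m=q+1$ for an odd prime power $q\ge5$, and let $H=\mathrm{PGL}_2(q)$ act on the projective line. This is a proper 3-transitive subgroup. It contains a $(q-1)$-cycle, which is odd. Hence $T_W/\max\{T_3,T_{\rm par}\}\to\infty$. The widths 20, 50, 200 and 500, which appear in the experiments of EWF, all happen to have this form.*

## 4 Conclusion

Up to a polynomial factor, the relaxation time of a BNN in weight space is that of the unlabelled network with four tags or with its parities. One tag is exact for scalar neurons, while two weights per neuron already allow every group-theoretic obstruction.

These results compare relaxation times and do not assert that any of them is small. The datasets in Theorem 3.1 are constructed for the purpose, and we make no claim about typical data. We also do not know whether the polynomial factor is necessary. By Theorem 2.2, any improved comparison for random walks, in the direction of the Kozma–Puder conjecture, carries over to Langevin dynamics.

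## References

*On Equivalences between Weight and Function-Space Langevin Dynamics.* Cited as EWF.

S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi. Unique games on expanding constraint graphs are easy. In *STOC*, 2008.

A. S. Bandeira, Y. Chen, and A. Rödder. Mixing of symmetry-aware Markov chains. arXiv:2612.35953, 2026.

F. Barthe and D. Cordero-Erausquin. Invariances in variance estimates. *Proc. London Math. Soc.*, 2013.

F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823, 2019.

B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

P. J. Cameron. *Permutation Groups*. Cambridge University Press, 1999.

P. Caputo, T. M. Liggett, and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 2010.

P. Caputo, M. Quattropani, and F. Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.

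G. Celeux, M. Hurn, and C. P. Robert. Computational and inferential difficulties with mixture posterior distributions. *J. Amer. Statist. Assoc.*, 2000.

E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.

J. Ding, J. R. Lee, and Y. Peres. Markov type and threshold embeddings. *Geom. Funct. Anal.*, 2013.

D. Dona. The diameter of products of finite simple groups. arXiv:1902.06932, 2019.

H. A. Helfgott and Á. Seress. On the diameter of permutation groups. *Ann. of Math.*, 2014.

R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

M. Joswig. Projectivities in simplicial complexes and colorings of simple polytopes. *Math. Z.*, 2002.

S. Kim and F. Sau. One- and two-particle spectral gap identities for the symmetric inclusion process and related models. arXiv:2412.01489, 2024.

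O. Parzanchevski and D. Puder. Aldous' spectral gap conjecture for normal sets. arXiv:1804.02776, 2018.

L. L. Scott. Representations in characteristic $p$. In *Proc. Sympos. Pure Math.* 37, 1980.

C. Xu and K. Regan. Superpolylogarithmic lower bound for the separating words problem. arXiv:2612.21244, 2026.

## A Background Knowledge

### A.1 Analysis

For a bounded Lipschitz map $F$ into a Euclidean space, set $\mathcal E(F):=\int\sum_i|\partial_iF|^2\mathrm d\pi$, the sum of the energies of its coordinates. If $\Phi$ is $a$-Lipschitz, comparing difference quotients gives

$$\mathcal E(\Phi\circ F)\le a^2\,\mathcal E(F).\tag{1}$$

This extends to $\Phi$ with values in a separable Hilbert space, by taking finitely many coordinates at a time. We also use three classical facts.

- *Kirszbraun's theorem.* A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
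- *The Beurling–Deny criterion* (Davies, 1989, Sec. 1.3). Suppose a closed nonnegative form on $L^2$ has a core that is stable under $\varphi\mapsto|\varphi|$, and this map does not increase the form. Then the associated semigroup preserves positivity.
- *The Holley–Stroock perturbation bound.* Adding an invariant function of oscillation at most $a$ to $\log\pi$ changes each $T(K)$ by a factor of at most $e^a$.

### A.2 Groups

A subgroup $H$ is transitive on $G/K$ if and only if $HK=G$. We need the following results.

- (G1) For $m\ge25$, every 4-transitive subgroup of $S_m$ contains $A_m$ (Cameron, 1999, Theorem 4.11).
- (G2) Suppose a proper subgroup of a finite product of nonabelian finite simple groups projects onto every factor. Then its projection to some two factors is the graph of an isomorphism (Scott, 1980).
- (G3) For $m\ge7$, every automorphism of $A_m$ is conjugation by an element of $S_m$.
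- (G4) If all $m_l\ge5$ and $\Delta:=\max_l\operatorname{diam}A_{m_l}$, then $\operatorname{diam}\prod_{l\le L}A_{m_l}=O(L^3\Delta\max_lm_l)$ (Dona, 2019, Theorem 1.1).
- (G5) Let $N\trianglelefteq G$. For any generating set of $G$, the elements of $N$ of word length at most $2\operatorname{diam}(G/N)+1$ generate $N$ (Schreier's lemma; Dona, 2019, Lemma 2.1).
- (G6) $\operatorname{diam}A_m\le m^{O(1)}$ (Bucić, He and Kučerák; see Xu & Regan, 2026, Theorem A.17).

## B Proofs

### B.1 Proof of Proposition 2.1

We must show $T_W\le T_1$, and may assume $T_1<\infty$. Let $P_t$ be the semigroup on $L^2(\pi)$ associated with the closure of $\mathcal E$. Let $\Pi$ be the spectral projection of its negative generator onto $[0,1/T_1)$. Both commute with $G$.

Let $L^2_-$ be the space of functions that are odd under the transposition $s=(1\,2)$. Restriction identifies it with $L^2$ of the half-space $\{\theta_1>\theta_2\}$. An odd observable $\varphi$ vanishes on $\{\theta_1=\theta_2\}$, so $\operatorname{sgn}(\theta_1-\theta_2)|\varphi|$ is an odd observable with the same energy. By the Beurling–Deny criterion, $P_t$ on $L^2_-$ preserves positivity on the half-space.

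The function $h:=\tanh\theta_1-\tanh\theta_2$ is odd and strictly positive on the half-space. Its two terms have the same mean, and each is invariant under the stabilizer of one neuron. Hence $\|P_th\|_2\le2e^{-t/T_1}$.

If $\varphi\in L^2_-$ satisfies $|\varphi|\le a|h|$ for some $a$, positivity gives $\|P_t\varphi\|_2\le2ae^{-t/T_1}$ for all $t$. The spectral theorem then gives $\Pi\varphi=0$. Such functions are dense in $L^2_-$, so $(1-s)\Pi=\Pi(1-s)=0$.

The same holds for every transposition, so the range of $\Pi$ consists of $G$-invariant functions. Since $T_F\le T_1$, it consists of constants. This means $T_W\le T_1$. □

### B.2 Proof of Theorem 2.2

Write $\kappa=\kappa(\mathcal K)$ and $\ell=\log(2|G|)>1$. We may assume $T_{\mathcal K}<\infty$, and hence $T_F<\infty$. Throughout, $\theta,\theta'$ are independent samples from $\pi$. A map $F$ is *equivariant* if $F(g\theta)=gF(\theta)$ for all $g$.

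The first lemma says that an equivariant map of small energy stays near one orbit. Expansion of a base graph plays a similar role in Arora et al. (2008). We embed $V/G$ into Hilbert space one scale at a time, in the manner of Ding et al. (2013); for embeddings of orbit spaces see also Blum-Smith et al. (2025).

**Lemma B.1.** *If $F:\mathbb R^d\to V$ is bounded, Lipschitz and equivariant, then*

$$\mathbb E\operatorname{dist}(F(\theta),GF(\theta'))\le4\sqrt{\ell\,T_F\,\mathcal E(F)}.$$

*Proof.* Fix $r>0$ and put $s^2=r^2/(8\ell)$. Let $p_v$ be the density of $\mathcal N(v,s^2I)$ on $V$, so that $\int\sqrt{p_vp_w}=e^{-|v-w|^2/(8s^2)}$. Define

$$\Phi(v):=\Big(\frac1{|G|}\sum_gp_{gv}\Big)^{1/2}.$$

This is a $G$-invariant map into the unit sphere of $L^2(V)$. Cauchy–Schwarz and the subadditivity of the square root give, respectively,

$$\frac1{|G|}\sum_g\int\sqrt{p_{gv}p_{gw}}\ \le\ \langle\Phi(v),\Phi(w)\rangle\ \le\ \frac1{|G|}\sum_{g,h}\int\sqrt{p_{gv}p_{hw}} .$$

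The left side equals $e^{-|v-w|^2/(8s^2)}$, so $\Phi$ is $1/(2s)$-Lipschitz. If $\operatorname{dist}(v,Gw)\ge r$, the right side is at most $|G|e^{-\ell}=1/2$, so $\|\Phi(v)-\Phi(w)\|^2\ge1$.

The coordinates of $\Phi\circ F$ are $G$-invariant observables. By (1),

$$\mathbb P\big(\operatorname{dist}(F(\theta),GF(\theta'))\ge r\big)\le\mathbb E\|\Phi(F(\theta))-\Phi(F(\theta'))\|^2\le\frac{2T_F\,\mathcal E(F)}{4s^2}=\frac{4\ell\,T_F\,\mathcal E(F)}{r^2}.$$

The claim follows from $\int_0^\infty\min\{1,a/r^2\}\,\mathrm dr=2\sqrt a$. □

The second lemma is a dual form of the definition of $\kappa$.

**Lemma B.2.** *For every $v\in V$ there are a finite orthogonal direct sum $Y$ of spaces $V_K$ with $K\in\mathcal K$, repetitions allowed, and an equivariant $\sqrt\kappa$-Lipschitz map $\Psi:V\to Y$ with $|\Psi(v)|=|v|$.*

*Proof.* The case $v=0$ is trivial, so by scaling assume $|v|=1$. In $\mathbb R^G$, consider

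$$\mathcal S:=\operatorname{conv}\big\{(|gu-u|^2)_g:\ K\in\mathcal K,\ u\in V_K,\ |u|=1\big\},\qquad \mathcal S':=\{y:\ y_g\le\kappa|gv-v|^2\ \text{for all }g\}.$$

The first set is compact and convex, and the second is closed and convex. If they were disjoint, some $c\in\mathbb R^G$ would satisfy $\min_{\mathcal S}\langle c,\cdot\rangle>\sup_{\mathcal S'}\langle c,\cdot\rangle$. Finiteness of the supremum forces $c\ge0$. Then

$$\min_K\gamma_c(K)>\kappa Q_c(v)\ge\kappa\gamma_c(\{e\}),$$

contrary to the definition of $\kappa$.

So some convex combination $\sum_jt_j(|gu_j-u_j|^2)_g$, with unit vectors $u_j\in V_{K_j}$, lies in $\mathcal S'$. Put $Y=\bigoplus_jV_{K_j}$ and $u=\bigoplus_j\sqrt{t_j}\,u_j$. Then $|u|=1$, and $|gu-hu|\le\sqrt\kappa\,|gv-hv|$ for all $g,h$.

Thus $gv\mapsto gu$ is a well-defined $\sqrt\kappa$-Lipschitz map on the orbit $Gv$. Extend it to $\Psi_0:V\to Y$ by Kirszbraun's theorem, and set $\Psi(w):=|G|^{-1}\sum_gg^{-1}\Psi_0(gw)$. This map is equivariant and $\sqrt\kappa$-Lipschitz, and $\Psi(v)=u$. □

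*Proof of Theorem 2.2.* Let $F$ be as in Lemma B.1. Fix $v\in V$ and take $\Psi$ from Lemma B.2.

The map $\Psi\circ F$ is equivariant, so its mean is a $G$-fixed vector of $Y$, which must be zero. In a summand $V_K$, its coordinate at $x\in G$ is an observable invariant under $xKx^{-1}$. Summing the Poincaré inequalities of these coordinates and using (1),

$$\mathbb E|\Psi(F(\theta))|^2\le T_{\mathcal K}\,\mathcal E(\Psi\circ F)\le\kappa\,T_{\mathcal K}\,\mathcal E(F).$$

Since $|\Psi|=|v|$ on $Gv$, we have $|v|\le|\Psi(w)|+\sqrt\kappa\operatorname{dist}(w,Gv)$ for every $w$. Taking $w=F(\theta)$ and averaging gives

$$|v|\le\sqrt{\kappa\,T_{\mathcal K}\,\mathcal E(F)}+\sqrt\kappa\ \mathbb E\operatorname{dist}(F(\theta),Gv).$$

This holds for every $v$. Put $v=F(\theta')$, average again, and apply Lemma B.1:

$$\mathbb E|F|\le\sqrt\kappa\,\big(\sqrt{T_{\mathcal K}}+4\sqrt{\ell\,T_F}\big)\sqrt{\mathcal E(F)} .$$

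The observable $|F|$ is $G$-invariant, so $\operatorname{Var}|F|\le T_F\,\mathcal E(F)$. Since $\kappa,\ell\ge1$, we obtain

$$\mathbb E|F|^2\le\Lambda\,\mathcal E(F),\qquad\Lambda:=\kappa\big(\sqrt{T_{\mathcal K}}+5\sqrt{\ell\,T_F}\big)^2.\tag{2}$$

Finally, write any observable as $\varphi=\bar\varphi+\varphi_0$, where $\bar\varphi$ is its average over $G$. The two parts are orthogonal for both the variance and the energy, because these forms are $G$-invariant. The first part satisfies the Poincaré inequality with constant $T_F\le\Lambda$.

For the second, define $F(\theta)(x):=\varphi_0(x^{-1}\theta)$. This is an equivariant map into $V$ with $\mathbb E|F|^2=|G|\operatorname{Var}\varphi_0$ and $\mathcal E(F)=|G|\,\mathcal E(\varphi_0)$. By (2), $\operatorname{Var}\varphi_0\le\Lambda\,\mathcal E(\varphi_0)$. Hence $T_W\le\Lambda$. □

### B.3 Proofs of Corollary 2.3 and Theorem 2.4

*Proof of Corollary 2.3.* We adapt the usual diameter bound for spectral gaps (e.g., Diaconis & Saloff-Coste, 1993). Let $v\in V$ be a unit vector and put

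$$S:=\{g:|gv-v|<\sqrt2/D\}.$$

This set is symmetric. If it generated $G$, the triangle inequality would give $|gv-v|<\sqrt2$ for all $g$. That is impossible, since the average of $|gv-v|^2$ over $G$ is 2.

So $H:=\langle S\rangle$ is proper. As $\mathcal K$ is detecting, $H$ is intransitive on $G/K$ for some $K\in\mathcal K$. Centring and normalizing the indicator of an orbit gives an $H$-fixed unit vector $u\in V_K$.

For $g\in S$ we have $|gu-u|=0$. For $g\notin S$ we have $|gu-u|\le2\le\sqrt2D\,|gv-v|$. Hence $Q_c(u)\le2D^2Q_c(v)$ for all $c$, which proves $\kappa(\mathcal K)\le2D^2$. The bound on $T_W$ follows from Theorem 2.2, using $T_F\le T_{\mathcal K}$ and $\log(2|G|)>1$. □

*Proof of Theorem 2.4.* Let $\mathcal K$ consist of $A$ and the pointwise stabilizers of one to four neurons. We show that it is detecting. Suppose $HK=G$ for all $K\in\mathcal K$. Then $H$ is 4-transitive on each layer, $H$ is transitive on the product of any two distinct layers, and $HA=G$.

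By (G1), the projection of $H$ to each layer contains the alternating group. So the commutator subgroup $N:=[H,H]\le A$ projects onto every $A_{m_l}$.

Suppose $N\ne A$. By (G2) and (G3), there are two layers of equal width $m$ on which $N$ acts identically, after a suitable identification of their neurons. On the product of these layers $N$ has two orbits, of sizes $m$ and $m(m-1)$. But the orbits of a normal subgroup of a transitive group all have the same size. Hence $N=A$, and $H=HA=G$.

Corollary 2.3 now gives the upper bound; the lower bound is immediate from the definitions. Since $G/A\cong(\mathbb Z/2)^L$ has diameter $L$, (G5) gives $D\le(2L+1)\operatorname{diam}A+L$. The remaining claims follow from (G4), (G6) and $\log|G|\le M\log M$. □

### B.4 Proof of Theorem 3.1

We construct a potential $J$ in which relabellings from $H$ cost a barrier of 1 and all others cost at least 2. We estimate the relaxation times of $\pi_\beta\propto e^{-\beta J}$ by the barrier method of Holley et al. (1989), applied to invariant observables. We then realize $\pi_\beta$ as a posterior, up to a bounded factor. The combinatorial step is modelled on the groups of projectivities of Joswig (2002).

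**Step 1: sites.** Take two *hub* blocks $0$ and $\infty$, and one further block for each $h\in H$. Block $b$ consists of the sites $(b,1),\dots,(b,m)$. Each block $h$ is *adjacent* to the two hubs, and there are no other adjacencies. The site $(h,i)$ is *matched* to $(0,i)$ and to $(\infty,h(i))$.

Two distinct sites are *compatible* if they lie in one block, or if they lie in adjacent blocks and are not matched. All other pairs *conflict*, and each site conflicts with itself.

The adjacency graph has no triangles. A set of pairwise compatible sites therefore lies in the union of a hub and one block $h$, and contains at most one site from each of their $m$ matched pairs. In particular, it extends to a compatible set of size $m$.

A *placement* assigns pairwise compatible sites to some of the neurons. It is *full* if it places all of them. Given a placement of at least $m-1$ neurons, choose a hub and a block $h$ whose union contains it, and project to the hub along the matching. The resulting map from neurons to $\{1,\dots,m\}$ extends uniquely to a permutation $\sigma$.

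The choice affects $\sigma$ only if the placement lies within one block $h$, where the two hubs give $\sigma$ and $h\sigma$. So the coset $H\sigma$, which we call the *class* of the placement, is well defined. We record two facts.

(a) Removing one neuron from a full placement preserves its class.

(b) Suppose $HK=S_m$. By moving one neuron at a time through full placements, any full placement can be brought to $i\mapsto(0,k(i))$ for some $k\in K$.

For (a), use the same two blocks for both placements. For (b), note that replacing a site by its matched partner within the two blocks preserves compatibility. In this way the neurons can be gathered in one block and carried from block to adjacent block. We can thus reach a placement $i\mapsto(0,\sigma(i))$. The tour $0\to h\to\infty\to e\to0$ replaces $\sigma$ by $h\sigma$, and $h\sigma\in K$ for a suitable $h\in H$.

**Step 2: the potential.** Number the sites $a=1,\dots,N$, and put site $a$ at $z_a:=(2^a,2)$ in the rectangle $\Theta:=[1,2^N+1]\times[1,3]$. We call the second coordinate the *height*. The differences $z_a-z_b$ with $a\ne b$ are all distinct. Let $Z$ be the symmetric set of those differences that come from conflicting pairs. With $\delta:=1/(4(m+1))$, define

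$$\tau(u):=\Big(1-\frac{|u^1|}\delta\Big)_+\Big(1-\frac{|u^2|}\delta\Big)_+,\qquad R(u):=4(|Z|+1)\,\tau(u)+4\sum_{z\in Z}\tau(u-z).$$

Then $R(z_a-z_b)$ is at least 4 if $a,b$ conflict, and is zero otherwise. Let $\eta:=1/(m\operatorname{Lip}R)$, which is less than $\delta$, and set

$$U(w):=-\sum_a\Big(1-\frac{|w-z_a|}\eta\Big)_+,\qquad J(\theta):=\sum_iU(\theta_i)+\sum_{i<j}R(\theta_i-\theta_j).$$

The open discs of radius $\eta$ around the sites are the *wells*. We have $-1\le U\le0$, and full placements attain $\min J=-m$. Let $\pi_\beta\propto e^{-\beta J}$ on $\Theta^m$.

**Step 3: the lower bound.** Suppose $HK\ne S_m$. On the set $O:=\{J<-m+2\}$, at least $m-1$ neurons lie in wells. Their sites are pairwise compatible, because a conflicting pair would contribute $R\ge4-2\eta\operatorname{Lip}R\ge2$. So each point of $O$ has a class, and by (a) the class is locally constant on $O$.

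Relabelling by $g$ changes the class $H\sigma$ to $H\sigma g^{-1}$. The indicator $\chi$ of the event $\{\theta\in O:H\sigma\subset HK\}$ is therefore $K$-invariant.

Fix a small $\varepsilon>0$. Let $\psi$ equal 1 below $-m+2-2\varepsilon$, equal 0 above $-m+2-\varepsilon$, and be linear in between. Then $\varphi:=\chi\,\psi(J)$ is Lipschitz on $\Theta^m$ and extends to a $K$-invariant observable. It does not depend on $\beta$, and

$$\mathcal E(\varphi)\le C\,\pi_\beta(J\ge-m+2-2\varepsilon)\le C'e^{-\beta(2-3\varepsilon)}.$$

By symmetry all classes are equally likely. Hence $\operatorname{Var}\varphi\to p(1-p)$, where $p=|HK|/m!\in(0,1)$. As $\varepsilon$ is arbitrary, $T(K)\ge e^{2\beta-o(\beta)}$.

**Step 4: paths with barrier 1.** Suppose $HK=S_m$, and let $\theta^*$ be the placement $i\mapsto(0,i)$. We claim that every $\theta\in\Theta^m$ is joined to a point of $K\theta^*$ by a path on which $J\le J(\theta)+1$.

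First, move each neuron that lies in a well straight to its centre, one at a time. This does not increase $J$, since $U$ falls at rate $1/\eta$ while the repulsion rises at rate at most $(m-1)\operatorname{Lip}R$.

Next, write the first coordinates of the remaining $q\le m$ neurons as $n_j+t_j$, with integers $1\le n_j\le2^N$ and $0\le t_1\le\dots\le t_q\le1$. Simultaneously move each $t_j$ linearly to $j/(m+1)$.

Consider a pair involving a moving neuron. The first coordinate of its difference moves linearly within one closed interval between consecutive integers. On such an interval $R(\cdot,u^2)$ is convex and nonnegative, and it vanishes at the end of the motion. So the repulsion of the pair never exceeds its initial value. The $U$-terms of the moving neurons start at 0 and stay nonpositive. Thus $J\le J(\theta)$ throughout.

The first coordinates of these $q$ neurons now have distinct fractional parts in $\{1,\dots,m\}/(m+1)$. We call such neurons *parked*. They contribute nothing to $J$, whatever their heights, so we move them to height 2.

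All neurons now have height 2. A *jump* lifts one neuron vertically to height 3, carries it horizontally, and lowers it to height 2. Its repulsion does not increase on the way up, is zero at height 3, and does not decrease on the way down. Since $-1\le U\le0$, the value of $J$ during a jump exceeds the larger of its two end values by at most 1. It remains to reach $K\theta^*$ by jumps whose end values do not increase.

1. While two neurons occupy conflicting sites, park one of them at an unused fractional part. This lowers $J$ by at least 3.
2. Extend the occupied sites to a compatible set of size $m$, and move the parked neurons to its vacant sites. Each move lowers $J$ by 1.
3. Apply (b). All end values now equal $-m$.

This proves the claim.

**Step 5: the upper bound.** Keep $HK=S_m$ and fix $\varepsilon>0$. Divide $\Theta^m$ into a grid of closed cubes of side $1/n$, with $n$ so large that $J$ oscillates by at most $\varepsilon$ on each. This grid is permutation invariant. Let $Q_*$ be a cube containing $\theta^*$.

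Let $\varphi$ be a $K$-invariant observable. Subtract a constant so that its Lebesgue mean vanishes on $Q_*$, and hence on $kQ_*$ for every $k\in K$.

Given a cube $Q$, take the path of Step 4 from a minimizer of $J$ on $Q$, and let $\Gamma$ be the union of the cubes that meet it. Then $\Gamma$ contains $Q$ and some $kQ_*$, and $J\le\min_QJ+1+\varepsilon$ on $\Gamma$. Its cubes are connected through shared faces, because this is true of the cubes containing any given point.

Chaining the Poincaré inequalities of pairs of adjacent cubes gives $\int_Q\varphi^2\le C\int_\Gamma|\nabla\varphi|^2$, with $C$ independent of $\varphi$ and $\beta$. Therefore

$$\int_Q\varphi^2e^{-\beta J}\le Ce^{\beta(1+\varepsilon)}\int_{\Theta^m}|\nabla\varphi|^2e^{-\beta J}.$$

Summing over the finitely many cubes gives $T(K)\le C_\varepsilon e^{\beta(1+\varepsilon)}$. As $\varepsilon$ is arbitrary, $T(K)\le e^{\beta+o(\beta)}$.

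**Step 6: realization as a posterior.** Let $\mathcal C$ be the uniform closure, on $\Theta^m$, of the functions

$$a+b\sum_{j}(f(x_j;\theta)-y_j)^2,\qquad a\in\mathbb R,\ b>0,$$

over all finite datasets. Since data points may be repeated, $\mathcal C$ is a closed convex cone. We show that $J\in\mathcal C$.

The cone contains $\pm f(x;\cdot)=\lim_{y\to\infty}\big[(f(x;\cdot)\pm y)^2-y^2\big]/(2y)$ for every $x$. The functions $\sin\langle\cdot,x\rangle$ span a dense subspace of $C(\Theta)$. To see this, extend a continuous function oddly to the disjoint union $\Theta\cup(-\Theta)$, approximate it by trigonometric polynomials, and take odd parts. Hence $\sum_iU(\theta_i)\in\mathcal C$.

The Fourier transform of $R$ is

$$4\hat\tau(x)\Big(|Z|+1+\sum_{z\in Z}\cos\langle z,x\rangle\Big).$$

It is nonnegative and integrable, since $\hat\tau$ is a product of Fejér kernels. So $R(u)=\int\cos\langle u,x\rangle\,\mu(\mathrm dx)$ for a finite positive measure $\mu$, and

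$$\int f(x;\theta)^2\mu(\mathrm dx)=\frac12\sum_{i,j}\big[R(\theta_i-\theta_j)-R(\theta_i+\theta_j)\big]=\frac m2R(0)+\sum_{i<j}R(\theta_i-\theta_j).$$

Here $R(\theta_i+\theta_j)=0$, because $\theta_i+\theta_j$ has height at least 2. The left side belongs to $\mathcal C$, so the repulsion term of $J$ does too.

Thus $\beta J\in\mathcal C$ for each $\beta$. Choose a dataset and constants $a,b$ that approximate $\beta J$ uniformly within 1, and take the noise variance to be $1/(2b)$. By the Holley–Stroock bound, every $T(K)$ of the resulting posterior is within a factor $e^2$ of that of $\pi_\beta$. Steps 3 and 5 complete the proof. □
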